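\documentclass{siamltex}

\usepackage{amsmath, amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\rg}{\operatorname{range}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{LSRX: An Input-Sparsity Least Squares Solver\\ with Exponentially Small Failure Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We present a randomized method, \texttt{LSRX}, for the min-length solution of $\min_x\|Ax-b\|_2$, where $A\in\mathbb{R}^{m\times n}$ is sparse, $m\gg n$, and the rank and conditioning of $A$ are arbitrary. The case $m\ll n$ is treated by transposition. To fail with probability at most $\delta$, earlier input-sparsity methods spend an amount of work on each nonzero that grows with $\log(1/\delta)$. We prove that this is unnecessary. Fix $\theta>0$ and a matrix multiplication exponent $\omega>2$. In exact arithmetic, \texttt{LSRX} reduces the condition number to at most $6$, with probability at least $1-\delta$, in time $\mathcal{O}(\nnz(A)+(n^\omega\log^2(1/\delta))^{1+\theta})$. A variant takes time $\mathcal{O}(\nnz(A)+n^\omega)$ and fails with probability at most $\exp(-n^c)$, for any fixed $c\in(0,(\omega-2)/5)$. These bounds assume that the algorithm is given a constant-degree expander, which exists and does not depend on the entries of $A$. With explicit expanders, $\nnz(A)$ is multiplied by $\log^{\mathcal{O}(1)}m$. Under the same conventions, and with larger polynomial additive terms, we obtain two further results. The preconditioner can be decoded from one oblivious sketch with $\mathcal{O}(1)$ nonzeros per column, however small $\delta$ is. The factor $\log(1/\delta)$ can also be removed from the leading term of $(1+\eps)$-approximate $\ell_p$ regression, for every fixed $p\in[1,\infty)$.
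\end{abstract}

\section{Introduction}
\label{sec:intro}

A direct solver finishes after a number of operations that is known in advance. For a randomized solver to offer the same assurance, the chance of missing its deadline must be negligible. The solver \texttt{LSRN} of Meng, Saunders, and Mahoney \cite{lsrn} has this property. Its Gaussian projection yields a good preconditioner except with a probability that is exponentially small in the smaller dimension of the matrix. The sparse projections discovered soon afterwards \cite{cw,mm,osnap} are much cheaper, but their guarantee is much weaker. When they are made dense enough to restore the Gaussian guarantee, nearly all of the saving is lost.

This paper asks whether one has to choose between the two. We consider the least squares (LS) problem
\begin{equation}
\label{eq:ls}
\text{minimize}_{x\in\mathbb{R}^n}\quad\|Ax-b\|_2,
\end{equation}
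where $A\in\mathbb{R}^{m\times n}$ has $\nnz(A)$ nonzeros and rank $r$, and we seek its min-length solution $x^*=A^\dagger b$. Suppose that $m\gg n$. The main task is to find $N\in\mathbb{R}^{n\times r}$ such that
\begin{equation}
\label{eq:prec}
\rg(N)=\rg(A^T),\qquad \tfrac12\le\sigma_r(AN)\le\sigma_1(AN)\le3 .
\end{equation}
The Chebyshev semi-iterative (CS) method \cite{gv} then solves \eqref{eq:ls} in a number of steps fixed beforehand. Let $\delta$ be the probability that \eqref{eq:prec} is allowed to fail, and write
\[
L=\log(1/\delta).
\]

We show that $L$ need not multiply $\nnz(A)$. Our method, \texttt{LSRX}, is based on a random expander projection. For each fixed $\theta>0$, it achieves \eqref{eq:prec} in either of the running times
\[
\mathcal{O}\bigl(\nnz(A)+(n^\omega L^2)^{1+\theta}\bigr)
\qquad\text{and}\qquad
\mathcal{O}\bigl(\nnz(A)+n^\omega+(n^2L^5)^{1+\theta}\bigr).
\]
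By the first bound, a failure probability of $e^{-n}$, comparable to that of \texttt{LSRN}, costs a constant number of operations per nonzero once $\nnz(A)\ge n^{\omega+2+\theta}$. The Gaussian projection costs order $n$ per nonzero. By the second bound, the time $\mathcal{O}(\nnz(A)+n^\omega)$, previously known for constant $\delta$, suffices for $\delta=\exp(-n^{c})$ with a constant $c>0$.

These are operation counts in exact arithmetic. They assume a fixed expander of constant degree, whose existence we prove by the probabilistic method. A fully explicit version of each result has $\nnz(A)\log^{\mathcal{O}(1)}m$ in place of $\nnz(A)$, and this term is still independent of $\delta$.

Section~\ref{sec:solvers} reviews earlier solvers and shows why a sparse subspace embedding cannot give these bounds. Section~\ref{sec:exp} develops the expander projection, and section~\ref{sec:alg} states and analyzes \texttt{LSRX}. Section~\ref{sec:one} obtains the preconditioner from a single oblivious sketch. Section~\ref{sec:ext} treats Tikhonov regularization and $\ell_p$ regression.

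\section{Least squares solvers}
\label{sec:solvers}

We compare solvers by the work they spend on each nonzero of a very tall matrix.

\subsection{Deterministic methods}

Orthogonal factorizations can fill in, and they cost $\mathcal{O}(mn^2)$ in general. Forming $A^TA$ costs $\mathcal{O}(n\nnz(A))$. Fast rectangular matrix multiplication lowers the factor $n$, but we know of no deterministic method that brings it down to $n^{o(1)}$ for all sparse real matrices.

\subsection{Randomized methods}

Rokhlin and Tygert \cite{rt} and Avron, Maymounkov, and Toledo \cite{amt} precondition with fast transforms, which do not exploit sparsity. \texttt{LSRN} \cite{lsrn} uses a Gaussian matrix, for which $\mathcal{O}(n+L)$ rows suffice.

Clarkson and Woodruff \cite{cw} gave the first solver running in time $\mathcal{O}(\nnz(A))+\poly(n)$; see also \cite{mm,osnap,lmp}. The time for preconditioning was later reduced to $\mathcal{O}(\nnz(A)+n^\omega)$ at constant failure probability \cite{cswz,cddr,cdd}. Smaller $\delta$ is reached by repeating the computation $\mathcal{O}(L)$ times \cite{woodruff} or by using a denser projection. In the second direction, Heidary \cite{heidary} recently proved the conjecture of Nelson and Nguyen: at constant distortion, $\mathcal{O}(n+L)$ rows and $\mathcal{O}(L+\log n)$ nonzeros per column suffice.

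Growth with $L$ cannot be avoided by a sparse projection that preserves norms. We include the short argument, which follows the sparsity lower bounds in \cite{nnlower}.

\begin{proposition}
\label{prop:barrier}
Let $\Pi$ be a random $s\times m$ matrix with at most $t$ nonzeros per column, where $m\ge17ts$. If $\Prob(\frac12\le\|\Pi x\|_2\le2)\ge1-\delta$ for each unit vector $x$, then $\delta\ge\frac12(2m)^{-17t}$.
\end{proposition}

\begin{proof}
Consider the coordinate vectors and the unit vectors with $17t$ nonzeros of equal magnitude. There are at most $2(2m)^{17t}$ of them, so it suffices to show that every realization of $\Pi$ fails on one. If $\Pi$ succeeds on the coordinate vectors, each column has an entry of magnitude at least $1/(2\sqrt t)$. Some row contains $17t$ such entries. Matching their signs gives $\|\Pi x\|_2\ge\sqrt{17}/2>2$.
\end{proof}

\subsection{Relationship with our contributions}

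Table~\ref{tab:cmp} compares the bounds. To our knowledge, no published input-sparsity LS solver has a leading term that stays independent of $\delta$ when $\delta$ is exponentially small.

\begin{table}
\centering
\caption{Time to compute a preconditioner with failure probability $\delta=e^{-L}$. The last two lines assume a given constant-degree expander.}
\label{tab:cmp}
\begin{tabular}{l|l}
method & time\\
\hline
\texttt{LSRN} \cite{lsrn} & $\mathcal{O}((n+L)(\nnz(A)+n^2))$\\
sparse embedding \cite{heidary} & $\mathcal{O}((L+\log n)\nnz(A)+(n+L)n^{\omega-1})$\\
\cite{cswz,cddr,cdd}, for constant $\delta$ & $\mathcal{O}(\nnz(A)+n^\omega)$\\
\hline
\texttt{LSRX}, exact scores & $\mathcal{O}(\nnz(A)+(n^\omega L^2)^{1+\theta})$\\
\texttt{LSRX}, estimated scores & $\mathcal{O}(\nnz(A)+n^\omega+(n^2L^5)^{1+\theta})$
\end{tabular}
\end{table}

We avoid Proposition~\ref{prop:barrier} because our projection $S$ is not required to preserve norms. It is used to locate the rows of $A$ with large leverage. Once these are set aside, uniform sampling of the others has an exponential tail. The difficulty is that a single missed row can ruin the preconditioner, while the usual leverage estimators, at constant cost per nonzero, miss a given row with inverse polynomial probability. Our main step, Theorem~\ref{thm:heavy}, finds all such rows from the leverage scores of $SA$. A large row can be cancelled in $SA$ only if other rows collide with it. The colliding rows form a small cluster, and expansion forces part of any small cluster to remain visible.

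Several ingredients come from earlier work. The split into large and small leverage scores is used in the analysis of \cite{cw}. Recursive subsampling appears in \cite{iw,lmp,clmmps}, and spectral approximations are decoded from linear sketches in \cite{klmms}. Expanders are used to compress matrices for rank computation in \cite{ckl}. Our closure procedure is Viderman's method for locating errors in expander codes \cite{viderman}, and Lemma~\ref{lem:det}(b) adapts the $\ell_1$ inequality of Berinde et al.\ \cite{bgiks}. The fitting step in section~\ref{sec:one} is related to Price's set query algorithm \cite{price}.

The closest work in its aim concerns sparse recovery of a single vector with very small failure probability \cite{gnprs,lnw}. It also combines expanders with randomness, but its measurement matrices do not have constant column sparsity. Reducing the failure probability without repeating an algorithm was studied for combinatorial problems by Grossman and Moshkovitz \cite{gm}.

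\section{Random expander projections}
\label{sec:exp}

We first fix conventions. Arithmetic operations, comparisons, fixed real powers, and drawing a uniform integer of size $m^{\mathcal{O}(1)}$ have unit cost. The number $\omega\in(2,3]$ is any exponent such that $n\times n$ matrices can be multiplied in time $\mathcal{O}(n^\omega)$. We assume that $m\ge\max(n,2)$ and that zero rows have been removed from the input, so $m\le\nnz(A)$. Logarithms are natural, and $[m]=\{1,\dots,m\}$. Hidden constants may depend on the fixed numbers $\alpha,\theta,\omega,p$.

If the columns of $U$ are an orthonormal basis of $\rg(A)$ and $u_i^T$ is row $i$ of $U$, the \emph{leverage score} of row $i$ is $\ell_i=\|u_i\|_2^2$. The scores sum to the rank, and
\begin{equation}
\label{eq:lev}
x_i^2\le\ell_i\|x\|_2^2\qquad\text{for all }x\in\rg(A).
\end{equation}

We use three matrix tail bounds.

\begin{lemma}
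\label{lem:tropp}
\textnormal{(Tropp \cite{tropp})}
\begin{enumerate}
\item[(a)] Let $X_i$ be independent, centered, symmetric $r\times r$ matrices with $\|X_i\|_2\le\rho$ and $\|\sum\Ex X_i^2\|_2\le v$. Then $\Prob(\|\sum X_i\|_2\ge u)\le2r\exp(-u^2/(2v+2\rho u/3))$.
\item[(b)] Let $X_i$ be independent positive semidefinite $r\times r$ matrices with $\|X_i\|_2\le\rho$ and $\|\sum\Ex X_i\|_2\le\rho$. Then $\Prob(\|\sum X_i\|_2\ge u\rho)\le r(e/u)^u$ for $u\ge e$.
\item[(c)] Let $X_i$ be fixed $r_1\times r_2$ matrices with $\|\sum X_iX_i^T\|_2\le v$ and $\|\sum X_i^TX_i\|_2\le v$. For independent uniform signs, $\Prob(\|\sum\pm X_i\|_2\ge u)\le(r_1+r_2)e^{-u^2/(2v)}$.
\end{enumerate}
\end{lemma}

\subsection{The construction}

Let $2\le K\le m$ be an integer. An \emph{expander of order $K$ and degree $t$} assigns to each of $2m$ \emph{labels} a set of $t$ \emph{cells} from $[s]$, so that
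\begin{enumerate}
\item[(E1)] any $j\le K$ labels together have at least $\frac78tj$ cells;
\item[(E2)] each cell is assigned to at most $m/K$ labels.
\end{enumerate}

\begin{lemma}
\label{lem:exist}
Fix $\alpha\in(0,1)$. Expanders of every order $2\le K\le m$ with $s=\mathcal{O}(Km^\alpha)$ cells
\begin{enumerate}
\item[(a)] exist with $t=\lceil8/\alpha\rceil$;
\item[(b)] can be built deterministically in time $m\log^{\mathcal{O}(1)}m+\mathcal{O}(s)$, with a degree $t=\log^{\mathcal{O}(1)}m$ that does not depend on $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to obtain (E1). Indeed, splitting each cell into pieces with at most $\lfloor m/K\rfloor$ labels preserves (E1), gives (E2), and adds at most $4tK$ cells.

For (a), take $t$ groups of $w=\lceil256K(6m)^{8/t}\rceil$ cells, and let each label choose a uniform cell in each group. Reveal the $tj$ choices of $j\le K$ labels in turn. Each repeats an earlier cell with conditional probability at most $K/w$. Hence more than $tj/8$ repeats occur with probability at most $2^{tj}(K/w)^{tj/8}\le(6m)^{-j}$. Summing over all sets of labels, (E1) fails with probability at most $\sum_{j\ge1}3^{-j}<1$.

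For (b), Guruswami, Umans, and Vadhan \cite{guv} construct, for each fixed $\beta>0$, a graph satisfying (E1) whose degree $d=\log^{\mathcal{O}(1)}m$ is a power of two. It has at most $d^2K^{1+\beta}$ cells, and each neighbor is computable in time $\log^{\mathcal{O}(1)}m$. Take $\beta=\alpha/2$. Tag each neighbor with its index to make the neighbors of a label distinct. Then repeat the graph on disjoint sets of cells until its degree is the largest $d$ that occurs for any $K\le m$.
\end{proof}

From now on $t$ is the degree in one of these two cases. In case (a), the algorithms receive the expanders as tables that depend on the dimensions and tolerances but not on the entries of $A$. In case (b), they build the expanders, and a cost $\mathcal{O}(t\nnz(A))$ is to be read as $\nnz(A)\log^{\mathcal{O}(1)}m$.

A \emph{random expander projection of order $K$} is the following matrix $S\in\mathbb{R}^{s\times m}$. Give the indices $i\in[m]$ distinct labels uniformly at random. Let $\Gamma(i)$ be the set of cells of the label of $i$, and put $\Gamma(Q)=\bigcup_{i\in Q}\Gamma(i)$. The entries $S_{ci}$ with $c\in\Gamma(i)$ are independent uniform signs, and all other entries are zero.

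At least $m$ labels are always unused. Therefore (E2) gives
\begin{equation}
\label{eq:hit}
\Prob\bigl(\Gamma(i)\cap\Omega\ne\emptyset\bigr)\le|\Omega|/K,
\end{equation}
conditionally on the labels and signs of any other indices, for any set $\Omega$ of cells that they determine.

\subsection{Deterministic properties}

The \emph{closure} $(T,M)$ of a set $M_0$ of cells is computed as follows. Start from $T=\emptyset$ and $M=M_0$. While some $i\notin T$ has $|\Gamma(i)\cap M|\ge t/4$, add $i$ to $T$ and add $\Gamma(i)$ to $M$. With one counter per index, this takes time $\mathcal{O}(tm+s)$. At the end,
\begin{equation}
\label{eq:closed}
M_0\cup\Gamma(T)\subseteq M,\qquad|\Gamma(i)\cap M|<t/4\quad\text{for }i\notin T.
\end{equation}

\begin{lemma}
\label{lem:det}
Every realization of $S$ has the following properties.
\begin{enumerate}
\item[(a)] If $|M_0|<tK/8$, then the closure of $M_0$ has $|T|<K$.
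\item[(b)] Let $y$ be supported on a set $Q$ with $|Q|\le K$. Let $M$ be any set of cells with $|\Gamma(i)\cap M|\le t/4$ for all $i\in Q$. Then $\sum_{c\notin M}|(Sy)_c|\ge\frac t2\|y\|_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
After $j\le K$ steps of the closure, $\frac78tj\le|\Gamma(T)|\le|M|\le|M_0|+\frac34tj$. Thus $j\le8|M_0|/t<K$, which proves (a).

For (b), order $Q$ by nonincreasing $|y_i|$. Call a pair $(i,c)$ with $c\in\Gamma(i)$ a repeat if $c$ is also a cell of an earlier index. By (E1), the first $j$ indices have at most $tj/8$ repeats. Summation by parts shows that the sum of $|y_i|$ over all repeats is at most $\frac t8\|y\|_1$. In each cell, the triangle inequality gives
\[
|(Sy)_c|\ge\sum_{i\in Q:\,c\in\Gamma(i)}|y_i|-2\sum_{i:\,(i,c)\text{ is a repeat}}|y_i| .
\]
The sum over $c\notin M$ is at least $\frac34t\|y\|_1-\frac14t\|y\|_1$.
\end{proof}

\subsection{Probabilistic properties}

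Given $P\subseteq[m]$, join two of its indices when they share a cell. We call the connected components the \emph{clusters} of $P$.

\begin{lemma}
\label{lem:cluster}
Let $k\ge1$ be an integer, and fix sets $J\subseteq P$ with $|J|\le k$ and $|P|\le K/(11t)$. With probability at least $1-e^{-k}$, the clusters of $P$ that meet $J$ contain at most $4k$ indices in total.
\end{lemma}

\begin{proof}
Otherwise there is a forest with root set $J$ and $3k$ further vertices in $P$, each sharing a cell with its parent. There are at most $4^{|J|+3k}$ ordered forest shapes, and at most $|P|^{3k}$ ways to name the further vertices. Reveal the labels with parents before children. By \eqref{eq:hit}, a given forest occurs with probability at most $(t/K)^{3k}$. The total probability is at most $4^k(4/11)^{3k}\le e^{-k}$.
\end{proof}

The next lemma is the core of the analysis. Part (c) says that large entries of a fixed vector cannot escape the closure of the large entries of its projection.

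\begin{lemma}
\label{lem:vector}
Let $k\ge1$ be an integer, $\nu>0$, and $K\ge11t/\nu^2$. Fix a unit vector $x\in\mathbb{R}^m$ and a set $J$ with $|J|\le k$. With probability at least $1-5mte^{-k}$, all of the following hold.
\begin{enumerate}
\item[(a)] $\|Sx\|_2^2\le2kt$.
\item[(b)] $\sum_c\min\{(Sx)_c^2,1/k\}\le3t$.
\item[(c)] For every set $M_0$ containing all cells with $|(Sx)_c|>\nu$, the closure of $M_0$ satisfies $\sum_{i\in J\setminus T}|x_i|\le19kt\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a) and (b), condition on all labels. The variables $(Sx)_c$ are then independent sums with random signs, and their variances $v_c$ add up to $t$. At most $mt$ of the $v_c$ are nonzero. Hoeffding's inequality gives $\Prob((Sx)_c^2>2kv_c)\le2e^{-k}$, so (a) fails with probability at most $2mte^{-k}$.

The variables $Z_c=\min\{k(Sx)_c^2,1\}$ lie in $[0,1]$, and their means add up to at most $kt$. Hence $\Ex\exp(\sum Z_c)\le e^{(e-1)kt}$. By Markov's inequality, (b) fails with probability at most $e^{-k}$.

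For (c), drop the conditioning. Let $P=\{i:|x_i|>\nu\}$, so $|P|\le\nu^{-2}\le K/(11t)$. Let $C$ be the union of the clusters of $P$ that meet $J$. By Lemma~\ref{lem:cluster}, $|C|\le4k$ except with probability $e^{-k}$. Condition on labels of $P$ for which this holds. Then $\Omega=\Gamma(C)$ is fixed and $|\Omega|\le4kt$.

Let $x'$ be $x$ with its entries in $P$ set to zero. We first bound $Sx'$ on $\Omega$. For $\xi\in\{\pm1\}^\Omega$, write
\[
\sum_{c\in\Omega}\xi_c(Sx')_c=\sum_{i\notin P}X_i,\qquad X_i=x_i\sum_{c\in\Gamma(i)\cap\Omega}\xi_cS_{ci}.
\]
Reveal the indices $i\notin P$ in turn. Given the past, $X_i$ is symmetric, satisfies $|X_i|\le t|x_i|\le t\nu$, and by \eqref{eq:hit} is nonzero with probability at most $|\Omega|/K$. Since $\cosh u\le1+u^2$ for $|u|\le1$,
\[
\Ex\bigl[e^{X_i/(t\nu)}\bigm|\text{past}\bigr]\le1+\frac{|\Omega|}{K\nu^2}\,x_i^2\le e^{kx_i^2}.
\]
Multiplying over $i$ and summing over $\xi$ gives
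\[
\Ex\exp\Bigl(\frac1{t\nu}\sum_{c\in\Omega}|(Sx')_c|\Bigr)\le2^{4kt}e^k\le e^{4kt}.
\]
Thus, except with probability $e^{-k}$,
\begin{equation}
\label{eq:noise}
\sum_{c\in\Omega}|(Sx')_c|\le5kt^2\nu .
\end{equation}

The rest of the argument is deterministic, so it covers every admissible $M_0$. Let $Q=C\setminus T$, and let $x_Q$ be $x$ with its entries outside $Q$ set to zero. Consider a cell $c\in\Gamma(Q)\setminus M$. Any $i\in P$ with $c\in\Gamma(i)$ lies in $C$, because $C$ is a union of clusters. It lies outside $T$, because $\Gamma(T)\subseteq M$. Hence $(Sx)_c=(Sx_Q)_c+(Sx')_c$. Also $|(Sx)_c|\le\nu$, because $c\notin M_0$. By \eqref{eq:closed} and $|Q|\le|P|\le K$, Lemma~\ref{lem:det}(b) applies to $x_Q$. With \eqref{eq:noise}, it gives
\[
\frac t2\|x_Q\|_1\le\sum_{c\in\Gamma(Q)\setminus M}|(Sx_Q)_c|\le4kt\nu+5kt^2\nu .
\]
So $\|x_Q\|_1\le18kt\nu$. The indices of $J\setminus T$ outside $Q$ are outside $P$, and they add at most $k\nu$. The total failure probability is at most $(2mt+3)e^{-k}$.
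\end{proof}

\section{Algorithm \texttt{LSRX}}
\label{sec:alg}

\texttt{LSRX} selects and rescales rows of $A$ to form a much shorter matrix $B$ with
\begin{equation}
\label{eq:spec}
(1-\eps)A^TA\preceq B^TB\preceq(1+\eps)A^TA,
\end{equation}
and it computes $N$ from $B$. For preconditioning, $\eps=1/2$ is enough.

\subsection{The algorithm}

A \emph{$\mu$-cover} of a matrix with $n$ columns is a set of at most $27n/\mu$ rows that includes every row with leverage score at least $\mu$. We need covers only for projected matrices, which are small enough for known methods.

\begin{lemma}
\label{lem:dense}
Let $\tilde A\in\mathbb{R}^{s\times n}$. One can compute a $\mu$-cover of $\tilde A$, and a matrix $N$ with $\rg(N)=\rg(\tilde A^T)$ and all singular values of $\tilde AN$ in $[2/3,2]$,
\begin{enumerate}
\item[(a)] deterministically in time $\mathcal{O}((s+n)n^{\omega-1})$ (``exact scores'');
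\item[(b)] with probability at least $1-2e^{-h}$ in time $\mathcal{O}(n^\omega+(s+n)nh^3)$, provided that $h\ge1$ and $\log(s+n)=\mathcal{O}(h)$ (``estimated scores'').
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), form $G=\tilde A^T\tilde A$. In time $\mathcal{O}(n^\omega)$, find a basis $Z$ of $\rg(G)$ \cite{imh}, a Cholesky factorization $Z^TGZ=H^TH$ by block recursion, and $N=ZH^{-1}$. Then $\tilde AN$ has orthonormal columns, and its squared row norms are the leverage scores.

For (b), we use \cite[Theorem~3.2]{cdd} with distortion $1/2$. It gives a random matrix $\Pi$, with $\mathcal{O}(n+h)$ rows and $\mathcal{O}((h+\log n)^3)$ nonzeros per column, such that $\frac12\|y\|_2\le\|\Pi y\|_2\le\frac32\|y\|_2$ on a fixed subspace of dimension at most $n$, except with probability $e^{-h}$. (Subspaces of dimension at most $10$ are first enlarged.) Compute $N$ from $\Pi\tilde A$ as in (a). Then the singular values of $\tilde AN$ lie in $[2/3,2]$.

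Next, multiply $N$ on the right by a scaled random sign matrix with $\mathcal{O}(h)$ columns, and apply $\tilde A$ to the product. Except with probability $e^{-h}$, this preserves all squared row norms of $\tilde AN$ up to factors in $[1/2,3/2]$ \cite{achlioptas}. The resulting estimates lie between $2/9$ and $6$ times the leverage scores. The rows with estimate at least $2\mu/9$ form a $\mu$-cover.
\end{proof}

Algorithm~\ref{alg:heavy} locates the rows of large leverage. It takes two covers because collisions can inflate $\|Sx\|_2^2$ by a factor of order $k$. The first cover removes the cells responsible for this.

\begin{algorithm}
\caption{\texttt{Heavy}$(A,\tau,h)$, for $0<\tau\le1$ and an integer $h\ge1$}
\label{alg:heavy}
\begin{algorithmic}[1]
\STATE Set $k=\lceil(h+1)\log(15mt)\rceil$, $\nu=\sqrt\tau/(19kt)$, $\mu=\nu^2/(3t)$, and $K=\lceil1300tn/\nu^2\rceil$. If $K>m$, return $T=[m]$.
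\STATE Draw a random expander projection $S$ of order $K$, and form $\tilde A=SA$.
\STATE Find a $\mu$-cover $M_1$ of $\tilde A$.
\STATE Set the rows $M_1$ of $\tilde A$ to zero, and find a $\mu$-cover $M_2$ of the result.
\STATE Compute the closure $(T,M)$ of $M_0=M_1\cup M_2$, and return $T$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:lsrx} alternates this step with uniform sampling. A \emph{sampler of rate $q$} is a diagonal $m\times m$ matrix whose diagonal entries are independent and equal $q^{-1/2}$ with probability $q$ and $0$ otherwise. The algorithm reports failure if a computed cover is too large, or if the product of the samplers has more than $h+2$ nonzero rows. Our time bounds therefore hold on every run.

\begin{algorithm}
\caption{\texttt{LSRX} preconditioner, for $\theta>0$ and $\eps,\delta\in(0,1/2]$}
\label{alg:lsrx}
\begin{algorithmic}[1]
\STATE Set $\alpha=\theta/(4+4\theta)$, $R=\lceil1/\alpha\rceil$, $q=1/\lceil m^\alpha\rceil$, $\eta=\eps/(4R)$, $\tau=\eta^2q/34$, $h=\lceil\log(15Rmt/\delta)\rceil$, and $A_0=A$.
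\FOR{$j=1,\dots,R$}
\STATE Let $T_j=\texttt{Heavy}(A_{j-1},\tau,h)$.
\STATE Let $B_j$ be $A_{j-1}$ with its rows outside $T_j$ set to zero.
\STATE Draw a sampler $D_j$ of rate $q$, and let $A_j=D_j(A_{j-1}-B_j)$.
\ENDFOR
\STATE Stack the nonzero rows of $B_1,\dots,B_R,A_R$ to form $B$.
\STATE Compute $N$ from $B$ by Lemma~\ref{lem:dense}, and return $B$ and $N$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical properties}

\begin{theorem}
\label{thm:heavy}
Fix $A\in\mathbb{R}^{m\times n}$. With probability at least $1-e^{-h}$ over $S$, whichever valid covers are used, Algorithm~\ref{alg:heavy} returns a set $T$ with $|T|\le K=\mathcal{O}(t^3nk^2/\tau)$ and
\begin{equation}
\label{eq:flat}
\sum_{i\in J}\ell_i\le\tau\qquad\text{for every }J\subseteq[m]\setminus T\text{ with }|J|\le h.
\end{equation}
\end{theorem}

\begin{proof}
The case $K>m$ is trivial. Otherwise $|M_0|\le54n/\mu=162tn/\nu^2<tK/8$, and Lemma~\ref{lem:det}(a) bounds $|T|$.

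Fix a set $J$ with $|J|\le h$ and $\sum_{i\in J}\ell_i>\tau$. By averaging over signs, some vector $w=\sum_{i\in J}\pm u_i$ has $\|w\|_2^2\ge\sum_{i\in J}\ell_i$. The unit vector $x=Uw/\|w\|_2$ lies in $\rg(A)$, does not depend on $S$, and satisfies
\begin{equation}
\label{eq:witness}
\sum_{i\in J}|x_i|\ge\|w\|_2>\sqrt\tau .
\end{equation}

Suppose that the conclusions of Lemma~\ref{lem:vector} hold for $x$ and $J$. Put $y=Sx\in\rg(\tilde A)$. For $c\notin M_1$, inequality \eqref{eq:lev} and part (a) give $y_c^2\le2kt\mu\le k\nu^2\le1/k$. Part (b) then gives $\sum_{c\notin M_1}y_c^2\le3t$. Applying \eqref{eq:lev} to the matrix in step~4, we get $y_c^2\le3t\mu=\nu^2$ for all $c\notin M_0$. So part (c) applies, and $\sum_{i\in J\setminus T}|x_i|\le19kt\nu=\sqrt\tau$. By \eqref{eq:witness}, $J$ meets $T$.

There are at most $m^h$ such sets $J$, and $m^h\cdot5mte^{-k}\le e^{-h}$.
\end{proof}

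Condition \eqref{eq:flat} is what uniform sampling needs.

\begin{lemma}
\label{lem:sample}
Let $0<\eta\le1$. Let $V\in\mathbb{R}^{m\times r}$ have $\|V\|_2\le2$, and suppose that any $h$ or fewer of its rows have total squared norm at most $\tau=\eta^2q/34$. For a sampler $D$ of rate $q$,
\[
\Prob\bigl(\|V^TD^2V-V^TV\|_2>\eta\bigr)\le2re^{-h}.
\]
\end{lemma}

\begin{proof}
The difference is the sum of the independent centered matrices $X_i=(D_{ii}^2-1)v_iv_i^T$, where $v_i^T$ is row $i$ of $V$. The $h$ longest rows contribute a norm of at most $\tau/q\le\eta/2$. Each other row has $\|v_i\|_2^2\le\tau/h$. For these rows, $\|X_i\|_2\le\rho=\eta^2/(34h)$ and $\|\sum\Ex X_i^2\|_2\le\rho\|V\|_2^2\le4\rho$. Apply Lemma~\ref{lem:tropp}(a) with $u=\eta/2$.
\end{proof}

\begin{theorem}
\label{thm:main}
For every $A\in\mathbb{R}^{m\times n}$, with either exact or estimated scores, the output of Algorithm~\ref{alg:lsrx} satisfies \eqref{eq:spec} and \eqref{eq:prec} with probability at least $1-\delta$.
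\end{theorem}

\begin{proof}
Condition on the stages before stage $j$, and let $U$ be an orthonormal basis of $\rg(A_{j-1})$. Except with probability $5e^{-h}$, both covers are valid and \eqref{eq:flat} holds for $A_{j-1}$ and $T_j$. Apply Lemma~\ref{lem:sample} to $U$ with its rows in $T_j$ set to zero. Except with a further probability $2ne^{-h}$,
\begin{equation}
\label{eq:stage}
(1-2\eta)A_{j-1}^TA_{j-1}\preceq B_j^TB_j+A_j^TA_j\preceq(1+2\eta)A_{j-1}^TA_{j-1}.
\end{equation}
(The lemma gives $\eta$ in place of $2\eta$. The slack is used in section~\ref{sec:one}.)

Put $G_j=\sum_{i\le j}B_i^TB_i+A_j^TA_j$. Since $A_{j-1}^TA_{j-1}\preceq G_{j-1}$, inequality \eqref{eq:stage} gives $(1-2\eta)G_{j-1}\preceq G_j\preceq(1+2\eta)G_{j-1}$. We have $G_0=A^TA$, $G_R=B^TB$, and $2\eta R=\eps/2$, so \eqref{eq:spec} follows.

The number $X$ of nonzero rows of $D_R\cdots D_1$ is binomial with mean $mq^R\le1$. Thus $\Ex e^X\le e^2$ and $\Prob(X>h+2)\le e^{-h}$.

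By \eqref{eq:spec}, $A$ and $B$ have the same null space, so $\rg(B^T)=\rg(A^T)$. Except with probability $2e^{-h}$, the last step succeeds. The singular values of $AN$ then lie between $\frac23/\sqrt{3/2}>\frac12$ and $2\sqrt2<3$. The total failure probability is at most $(R(2n+5)+3)e^{-h}\le\delta$.
\end{proof}

\subsection{Running time complexity}

Recall that $L=\log(1/\delta)$. Recall also that $t=\mathcal{O}(1)$ with given expanders and $t=\log^{\mathcal{O}(1)}m$ with explicit ones.

\begin{theorem}
\label{thm:time}
Fix $\theta>0$. In Algorithm~\ref{alg:lsrx}, $B$ has $\mathcal{O}(nm^\theta L^2/\eps^2)$ rows. The running time is
\begin{align*}
&\mathcal{O}\bigl(t\nnz(A)+(n^\omega L^2/\eps^2)^{1+\theta}\bigr)&&\text{with exact scores},\\
&\mathcal{O}\bigl(t\nnz(A)+n^\omega+(n^2L^5/\eps^2)^{1+\theta}\bigr)&&\text{with estimated scores}.
\end{align*}
\end{theorem}

\begin{proof}
We have $h=\mathcal{O}(L\log m)$, $k=\mathcal{O}(h\log m)$, and $1/\tau=\mathcal{O}(m^\alpha/\eps^2)$. Absorbing powers of $t$ and $\log m$ into $m^\alpha$ gives
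\[
K=\mathcal{O}(nL^2m^{2\alpha}/\eps^2),\qquad s=\mathcal{O}(nL^2m^{3\alpha}/\eps^2).
\]
The matrix $B$ has at most $RK+h+2=\mathcal{O}(K)$ rows.

There are $R=\mathcal{O}(1)$ stages, and $\nnz(A_j)\le\nnz(A)$. In each stage, the projection, closure, and sampling cost $\mathcal{O}(t\nnz(A)+sn)$. The calls to Lemma~\ref{lem:dense} cost $\mathcal{O}(n^\omega L^2m^{4\alpha}/\eps^2)$ with exact scores, and $\mathcal{O}(n^\omega+n^2L^5m^{4\alpha}/\eps^2)$ with estimated scores. Finally, $4\alpha=\theta/(1+\theta)$, so Young's inequality gives
\begin{equation}
\label{eq:young}
Xm^{4\alpha}\le m+X^{1+\theta}\qquad\text{for all }X\ge0,
\end{equation}
and $m\le\nnz(A)$.
\end{proof}

Taking $\eps=1/2$, and a smaller $\theta$ where needed, gives the following cases.

\begin{corollary}
\label{cor:cases}
Fix $\theta\in(0,1)$ and $c\in(0,(\omega-2)/5)$. A matrix $N$ satisfying \eqref{eq:prec} can be computed
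\begin{enumerate}
\item in time $\mathcal{O}(t\nnz(A)+n^\omega)$, with failure probability at most $\exp(-n^c)$;
\item in time $\mathcal{O}(t\nnz(A)+n^{\omega+2+\theta})$, with failure probability at most $e^{-n}$;
\item in time $\mathcal{O}(t\nnz(A))$, with failure probability at most $\exp(-\sqrt{m^{1-\theta}/n^\omega})$, provided that $m^{1-\theta}\ge n^\omega$.
\end{enumerate}
\end{corollary}

The iterative phase is that of \texttt{LSRN}, and it uses no randomness. If $\rg(N)=\rg(A^T)$, then $x^*=N(AN)^\dagger b$ \cite[Theorem~3.2]{lsrn}. Run the CS method on $\min_y\|ANy-b\|_2$ from $y=0$, with singular value bounds $1/2$ and $3$. Its error polynomial of degree $j$ is bounded by $2(5/7)^j$ on the spectrum of $(AN)^TAN$. For a tolerance $\zeta\in(0,1)$, after $\lceil\log(2/\zeta)/\log(7/5)\rceil$ steps the vector $\hat x=Ny$ satisfies
\[
\hat x\in\rg(A^T),\qquad\|A(\hat x-x^*)\|_2\le\zeta\|Ax^*\|_2 .
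\]
Each step costs $\mathcal{O}(\nnz(A)+n^2)$.

For an under-determined problem, compute $N$ from $A^T$. Then $\rg(N)=\rg(A)$, and the same theorem gives $x^*=(N^TA)^\dagger N^Tb$. The same number of steps on this system yields $\|\hat x-x^*\|_2\le\zeta\|x^*\|_2$. The time bounds hold with $m$ and $n$ exchanged.

\section{Preconditioning from a single projection}
\label{sec:one}

Algorithm~\ref{alg:lsrx} returns to $A$ to fetch the rows it has located. In \texttt{LSRN}, each node projects its share of $A$ once, and the results are added. We now show that this pattern can be kept, at the price of higher powers of $L$ and $1/\eps$. The lower bound of Proposition~\ref{prop:barrier} thus disappears when the projected matrix may be decoded nonlinearly.

\begin{theorem}
\label{thm:one}
Fix $\theta>0$, and let $\eps,\delta\in(0,1/2]$. There are a random matrix $\Phi$, with $m$ columns, $\mathcal{O}(nm^\theta L^{10}/\eps^4)$ rows, and $\mathcal{O}(t)$ nonzeros per column, and a randomized decoder with the following property. For every fixed $A\in\mathbb{R}^{m\times n}$, given only $\Phi A$ and the choices that define $\Phi$, the decoder returns $B$ and $N$ satisfying \eqref{eq:spec} and \eqref{eq:prec} with probability at least $1-\delta$. Projection and decoding together take time
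\[
\mathcal{O}\bigl(t\nnz(A)+n^\omega+(n^2L^{10}/\eps^4)^{1+\theta}\bigr).
\]
\end{theorem}

The decoder estimates the located rows by a least squares fit to a second projection. Below, $S'_T$ consists of the columns of $S'$ in $T$, and $U_T$ consists of the rows of $U$ in $T$.

\begin{lemma}
\label{lem:fit}
Let $U\in\mathbb{R}^{m\times r}$ have orthonormal columns, and let $K\ge r$. Fix a set $T$ with $|T|\le K$ such that $\|u_i\|_2^2\le\tau'\le1$ for all $i\notin T$. Let $S'$ be a random expander projection of order $K'\ge11tK/\tau'$, and let $h\ge1$ be an integer. With probability at least $1-5mte^{-h}$, every cluster of $T$ has at most $4h$ indices, and
\[
E=(S'_T)^\dagger S'U-U_T\qquad\text{satisfies}\qquad\|E\|_2^2\le256h^3\tau'.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:cluster} with $P=T$ to each singleton $J$. The cluster bound fails with probability at most $me^{-h}$. Condition on labels of $T$ for which it holds. If $y$ is supported on one cluster, then $S'y$ has at most $4ht$ nonzeros. Lemma~\ref{lem:det}(b) with $M=\emptyset$ gives
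\[
\|S'y\|_2\ge\frac{\|S'y\|_1}{\sqrt{4ht}}\ge\frac14\sqrt{t/h}\,\|y\|_2 .
\]
Different clusters use disjoint cells. Hence $S'_T$ has full column rank, and $\|(S'_T)^\dagger\|_2^2\le16h/t$. With $\Omega=\Gamma(T)$, we therefore have $\|E\|_2^2\le(16h/t)\|Y\|_2^2$, where
\[
Y=\sum_{i\notin T}\ \sum_{c\in\Gamma(i)\cap\Omega}S'_{ci}\,e_cu_i^T\in\mathbb{R}^{|\Omega|\times r}.
\]

Given all labels, $Y$ is a sum of fixed matrices with random signs. In Lemma~\ref{lem:tropp}(c) we may take for $v$ any upper bound on both
\begin{equation}
\label{eq:var}
\max_{c\in\Omega}\sum_{i\notin T:\,c\in\Gamma(i)}\|u_i\|_2^2
\qquad\text{and}\qquad
t\,\Bigl\|\sum_{i\notin T:\,\Gamma(i)\cap\Omega\ne\emptyset}u_iu_i^T\Bigr\|_2 .
\end{equation}

Reveal the labels outside $T$ in turn. By \eqref{eq:hit}, an index enters the first sum, for a given $c$, with conditional probability at most $1/K'$. It enters the second with conditional probability at most $tK/K'$. Each of these index sets can therefore be coupled inside a set that is sampled independently at the stated rate, and enlarging the set can only increase the sum. The dominating sums have terms of norm at most $\tau'$. Their means have norms at most $r/K'\le\tau'$ and $tK/K'\le\tau'$, respectively.

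By Lemma~\ref{lem:tropp}(b) with $u=8h$, both quantities in \eqref{eq:var} are at most $v=8ht\tau'$, except with probability $(mt+r)e^{-h}$. Lemma~\ref{lem:tropp}(c) then gives $\|Y\|_2^2\le2hv=16h^2t\tau'$, except with probability $(mt+r)e^{-h}$.
\end{proof}

We can now prove Theorem~\ref{thm:one}.

\begin{proof}
Take the parameters of Algorithm~\ref{alg:lsrx}, and put $\tau'=\tau/(257h^4)$. Let $K$ be the order used by $\texttt{Heavy}(\cdot,\tau',h)$, and let $K'=\lceil11tK/\tau'\rceil$. If $K'>m$, take $\Phi=I$ and $B=A$.

Otherwise, for $j=1,\dots,R$, draw independent projections $S_j$ and $S_j'$ of orders $K$ and $K'$, and an independent sampler $D_j$ of rate $q$. Put $\Delta_0=I$ and $\Delta_j=D_j\Delta_{j-1}$. Form $\Phi$ by stacking all $S_j\Delta_{j-1}$, all $S_j'\Delta_{j-1}$, and the nonzero rows of $\Delta_R$. If $\Delta_R$ has more than $h+2$ nonzero rows, omit them and report failure. Each column of $\Phi$ has at most $2Rt+1$ nonzeros.

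The decoder runs Algorithm~\ref{alg:lsrx} with two changes. It computes $T_j=\texttt{Heavy}(A_{j-1},\tau',h)$ using $S_j$. It lets $B_j$ be zero outside $T_j$, with rows $(S'_{j,T_j})^\dagger S_j'A_{j-1}$ on $T_j$. As before, $A_j=D_j(A_{j-1}-B_j)$.

These steps need only $\Phi A$. Indeed, $A_j=\Delta_jA-Z_j$, where $Z_0=0$ and $Z_j=D_j(Z_{j-1}+B_j)$. The matrix $Z_j$ is known after stage $j$ and has at most $jK$ nonzero rows. So the decoder can form $S_jA_{j-1}$, $S_j'A_{j-1}$, and $A_R$.

For correctness, note that $A_{j-1}$ is independent of $S_j$, $S_j'$, and $D_j$. Condition on it, and let $U$ be an orthonormal basis of its range. Theorem~\ref{thm:heavy} gives \eqref{eq:flat} with $\tau'$. The set $T=T_j$ is independent of $S'_j$, so Lemma~\ref{lem:fit} gives $\|E\|_2^2\le256h^3\tau'\le\tau$. In particular, $\|E\|_2\le\eta/5$.

Let $\hat U$ equal $U_T+E$ on $T$ and zero elsewhere, and put $V=U-\hat U$. Then $B_j=\hat UU^TA_{j-1}$ and $A_j=D_jVU^TA_{j-1}$. Moreover,
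\[
\|\hat U^T\hat U+V^TV-I\|_2=\|U_T^TE+E^TU_T+2E^TE\|_2\le\eta .
\]
We have $\|V\|_2\le2$, and any $h$ rows of $V$ have total squared norm at most $h\|E\|_2^2+\tau'\le\tau$. Lemma~\ref{lem:sample} now gives \eqref{eq:stage}. A stage fails with probability at most $(5+5mt+2n)e^{-h}\le12mte^{-h}$. The rest of the proof of Theorem~\ref{thm:main} applies, with total failure probability at most $15Rmte^{-h}\le\delta$.

For the cost, we have $K=\mathcal{O}(nL^6m^{2\alpha}/\eps^2)$ and $K'=\mathcal{O}(nL^{10}m^{3\alpha}/\eps^4)$. Thus $\Phi$ has $\mathcal{O}(nL^{10}m^{4\alpha}/\eps^4)$ rows. The fits are done cluster by cluster in time $\mathcal{O}(Kth(h+n))$, and failure is reported if a cluster has more than $4h$ indices. With estimated scores, the total time is $\mathcal{O}(t\nnz(A)+n^\omega+n^2L^{10}m^{4\alpha}/\eps^4)$. Apply \eqref{eq:young}.
\end{proof}

Since $\Phi A$ is linear in $A$, the theorem also covers a matrix that is stored as a sum of matrices on different nodes. It likewise covers a stream of additive entry updates chosen independently of $\Phi$, at a cost of $\mathcal{O}(t)$ per update.

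\section{Tikhonov regularization and $\ell_p$ regression}
\label{sec:ext}

Adding $W^TW$ to both $A^TA$ and $B^TB$ preserves \eqref{eq:spec}. One successful run therefore serves $\min_x\|Ax-b\|_2^2+\|Wx\|_2^2$ for every $W$, including regularizers chosen after $B$ has been seen. For $m\ll n$ and $W=\lambda I$ with $\lambda>0$, the problem reduces to a min-length problem with matrix $(A/\lambda\ \ I)$, as in \cite[section~5]{lsrn}. Then one run on $A^T$ serves every $\lambda$.

Input-sparsity algorithms for $\ell_p$ regression with constant failure probability appear in \cite{cw,mm,wz}. Theorem~\ref{thm:heavy} also makes their leading term independent of $\delta$. For $p>2$, it matters that the size of $T$ is linear in $1/\tau$. The sampling step below uses the net argument of \cite{ddhkm}.

\begin{theorem}
\label{thm:lp}
Fix $p\in[1,\infty)$ and $\theta>0$, and let $\eps,\delta\in(0,1/2]$. In time $\mathcal{O}(t\nnz(A))+\poly(n,L,1/\eps)$, one can select and rescale at most $m^\theta\poly(n,L,1/\eps)$ rows of $A$ to form $B$, so that with probability at least $1-\delta$,
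\[
(1-\eps)\|Az\|_p\le\|Bz\|_p\le(1+\eps)\|Az\|_p\qquad\text{for all }z\in\mathbb{R}^n.
\]
With the same form of time bound and the same probability, one can find $\hat x$ with $\|A\hat x-b\|_p\le(1+\eps)\min_x\|Ax-b\|_p$.
\end{theorem}

\begin{proof}
Let $a=\max\{0,1-2/p\}<1$, so that $\|x\|_2\le m^{a/2}\|x\|_p$ on $\mathbb{R}^m$. Put $\alpha=(1-a)/5$, and choose a constant integer $R\ge1$ with $(1-\alpha)^R\le\theta$. Set $\eta=\eps/(6R)$ and $h=\lceil\log(4R/\delta)\rceil$. One stage uses
\[
q=\frac1{\lceil m^\alpha\rceil},\qquad
\rho=\frac{\eta^2}{3(n\log(3/\eta)+h)},\qquad
\tau=(q\rho)^{2/p}m^{-a}.
\]
It computes $T=\texttt{Heavy}(A,\tau,h)$ with exact scores and keeps the rows in $T$. It keeps each other row independently with probability $q$, scaled by $q^{-1/p}$.

Suppose that \eqref{eq:flat} holds. For $x\in\rg(A)$ with $\|x\|_p=1$ and $i\notin T$, inequality \eqref{eq:lev} gives $|x_i|^p\le\tau^{p/2}m^{ap/2}=q\rho$. The change in $\|x\|_p^p$ caused by sampling is thus a sum of independent centered terms, each bounded by $\rho$, with total variance at most $\rho$. By Lemma~\ref{lem:tropp}(a) with $r=1$, its magnitude exceeds $\eta$ with probability at most $2e^{-\eta^2/(3\rho)}=2(\eta/3)^ne^{-h}$.

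The $\ell_p$ unit sphere of $\rg(A)$ has an $\eta$-net with at most $(3/\eta)^n$ points. Except with probability $2e^{-h}$, every net point has sampled norm in $[1-\eta,1+\eta]$. The sampling map then has norm at most $(1+\eta)/(1-\eta)\le1+3\eta$ on $\rg(A)$. Every unit vector in that range has sampled norm at least $1-\eta-\eta(1+3\eta)\ge1-3\eta$. More than $2qm+h$ rows are sampled with probability at most $e^{-h}$, and in that case we report failure. So the stage fails with probability at most $4e^{-h}\le\delta/R$.

Since $2/p\le2$, we have $1/\tau\le m^{a+2\alpha}\poly(n,L,1/\eps)$. Hence both $K$ and the number of cells are at most $m^{a+4\alpha}\poly(n,L,1/\eps)$, and $a+4\alpha=1-\alpha$. For some $F=\poly(n,L,1/\eps)$, the stage therefore leaves at most $m^{1-\alpha}F$ rows and takes time $\mathcal{O}(t\nnz(A)+m^{1-\alpha}F)$. Here $m^{1-\alpha}F\le m+F^{1/\alpha}$.

Run $R$ stages, each time replacing $m$ by $\min\{m,\lfloor m^{1-\alpha}F\rfloor\}$ and padding with zero rows. The expanders needed are then known in advance. At most $m^\theta F^R$ rows remain, and the distortion factors $(1\pm3\eta)^R$ lie in $[1-\eps,1+\eps]$.

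For regression, apply this to $(A\ \ b)$ with $\theta=1/2$ and a constant fraction of $\eps$. The reduced problem has some number $m'\le m$ of rows. Write it as $\min_w\|Qw-g\|_p$, where $Q$ has orthonormal columns and $g$ is its LS residual. A minimizer has $\|w\|_2\le\sqrt{m'}\|g\|_2$, the minimum is at least $\|g\|_2/\sqrt{m'}$, and the objective is $\sqrt{m'}$-Lipschitz. The ellipsoid method therefore reaches the required relative error deterministically in $\mathcal{O}(n^2\log(m'/\eps))$ steps. This costs $\sqrt m\log m\cdot\poly(n,L,1/\eps)$, which is $\mathcal{O}(m)+\poly(n,L,1/\eps)$.
\end{proof}

\section{Conclusion}

For sufficiently tall sparse matrices, the exponential reliability of a Gaussian projection is compatible with input-sparsity time. Given a constant-degree expander, \texttt{LSRX} builds its preconditioner with $\mathcal{O}(1)$ operations per nonzero, and the failure probability affects only an additive term that does not depend on $m$. With explicit expanders, the work per nonzero is polylogarithmic in $m$. The same is true for preconditioning from one oblivious projection and for approximate $\ell_p$ regression.

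Our results are asymptotic. The constants are large, and we give neither a rounding error analysis nor experiments. Unlike \texttt{LSRN}, the method needs the entries of $A$ and does not speed up black-box operators. It preserves the row space with probability $1-\delta$ rather than almost surely. We leave open whether the power $L^2$ can be lowered, whether constant work per nonzero can be reached with an explicit construction, and whether input-sparsity time is possible with no randomness at all.

\end{document}
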